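# Short Proofs of Associative Memory in Overparameterized Sigmoid Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Pehlevan (2020) explained associative memory in wide autoencoders through two bounds on the input-output Jacobian. One holds at initialization, and the other holds after training on inputs of large norm. We give short, self-contained proofs of both. At initialization, a single Gaussian test vector replaces the ε-net argument and yields explicit constants. After training, a change of variables replaces the closed-form calculations with the Neural Tangent Kernel (NTK). It applies to the sigmoid itself, without approximation, and shows that the Jacobian at a training example converges to one half of the projection onto that example.

## 1. Introduction

An associative memory retrieves a stored pattern from an imperfect cue. Since Hopfield (1982), the usual model has been a dynamical system whose attractors are the patterns. Radhakrishnan et al. (2020) found that iterating a trained overparameterized autoencoder produces such a system. Jiang and Pehlevan (2020), abbreviated JP below, analyzed this effect in the infinite-width limit.

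Two statements are central to their analysis. Their one numbered theorem bounds the initial Jacobian for any depth and any Lipschitz activation. The conclusion announced in their abstract concerns a trained 2-layer sigmoid network: as the input norm grows, the Jacobian norm at each training example is asymptotically at most $1/2$. We prove both, by independent arguments.

- **At initialization**, we prove JP's Theorem 1 with constant $2e$ and failure probability $ne^{-n_0}$ (Theorem 1). The norm estimate uses two Gaussian moments and Markov's inequality.
- **After training**, we prove that the Jacobian at a training example with direction $\mathbf u$ tends to $\frac12\mathbf u\mathbf u^T$ (Theorem 2). The number $1/2$ comes from one integration by parts and is the same for sigmoid, tanh and erf.
- **Opposite inputs** $\mathbf x$ and $-\mathbf x$ are covered by symmetry, with no further estimate.

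JP also discuss affine activations and deep networks trained on one example. Neither theorem depends on those discussions, and we do not revisit them.

## 2. Related Work

Our arguments draw on three lines of work.

**Jacobians of Random Networks:** Covariance recursions for wide networks appear in Poole et al. (2016). Proposition 1 uses the standard layer-by-layer law of large numbers, as in Hanin (2021), to justify the recursion of JP. Kim and Yang (2024) obtain the joint Gaussian limit of a network and its Jacobian through tensor programs, for activations with two Lipschitz derivatives. We need only the convergence of $2\times2$ Gram matrices.

**Norms of Gaussian Matrices:** JP apply a chi-square tail bound on ε-nets of coordinate blocks and then recombine the blocks. One could instead quote the Gaussian norm bound of Davidson and Szarek (2001). That gives a better constant than ours, but it rests on Gaussian comparison and concentration theorems. Our proof uses none of these tools. Its underlying ideas are known. Dixon (1983) estimates norms with random test vectors, Barvinok (2002) bounds suprema by high moments, and Dartois and McKenna (2026) develop a moment approach to norms of random tensors. Proposition 2 is an elementary instance of this method.

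**Neural Tangent Kernel and Saturation:** Infinite-width training is described by kernel regression (Jacot et al., 2018; Lee et al., 2019). JP replace the sigmoid by a rescaled erf, use the closed form of Williams (1997), and differentiate and expand the resulting expressions. We know of no other derivation of their large-norm bound. We keep their plan of showing that the kernel matrix becomes diagonal and that only one kernel gradient survives.

The closest related calculation is by Eilers et al. (2024), who study increasingly steep erf activations. They explain heuristically why the kernel diverges only on the diagonal, by comparing one- and two-dimensional integrals. Lemma 1 uses this dimension count as a proof, for general sigmoidal activations, and applies it to the gradient as well.

## 3. Preliminaries

We work in the model of JP. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

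### 3.1 Neural Networks

A network of depth $L$, with $n_L=n_0$, is the map $f=\tilde\alpha^{(L)}$ defined by

$$
\alpha^{(0)}=\mathbf x,\qquad
\tilde\alpha^{(\ell+1)}=n_\ell^{-1/2}\,\mathbf W^{(\ell)}\alpha^{(\ell)},\qquad
\alpha^{(\ell)}=\sigma(\tilde\alpha^{(\ell)})\quad(\ell\ge1).
$$

The initial weights are independent standard Gaussians. The activation $\sigma$ is Lipschitz, and $\dot\sigma$ is a fixed bounded Borel version of its derivative.

**Inputs:** The training examples $\mathbf x_1,\dots,\mathbf x_n$ are the columns of $\mathbf X$. The matrix $f(\mathbf X)$ has columns $f(\mathbf x_i)$.

**Jacobian Matrix:** The chain rule propagates a vector $\mathbf z^{(0)}=\mathbf z$ by

$$
\mathbf z^{(\ell+1)}=\operatorname{diag}\big(\dot\sigma(\tilde\alpha^{(\ell+1)})\big)\,n_\ell^{-1/2}\,\mathbf W^{(\ell)}\mathbf z^{(\ell)}.
$$

Define the matrix $\mathbf B(\mathbf x)$ by $\mathbf B(\mathbf x)\mathbf z=n_{L-1}^{-1/2}\mathbf z^{(L-1)}$. The initial Jacobian is then a product of two independent factors:

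$$
\mathbf J_0(\mathbf x)=\mathbf W^{(L-1)}\mathbf B(\mathbf x). \tag{1}
$$

### 3.2 Neural Tangent Kernel

Call $\sigma$ *sigmoidal* if it is smooth and nonconstant, each of its derivatives is $O(e^{-|t|})$, and $\sigma-\sigma(0)$ is odd. Such a function is bounded. Examples are the sigmoid $1/(1+e^{-t})$, tanh, erf, and JP's rescaled erf. Oddness is used only for opposite inputs.

For a sigmoidal network with $L=2$, the NTK is

$$
\Theta(\mathbf x,\mathbf y)=\mathbb E\big[\sigma(\mathbf w\cdot\mathbf x)\sigma(\mathbf w\cdot\mathbf y)\big]
+\frac{\mathbf x\cdot\mathbf y}{n_0}\,\mathbb E\big[\dot\sigma(\mathbf w\cdot\mathbf x)\dot\sigma(\mathbf w\cdot\mathbf y)\big], \tag{2}
$$

where $\mathbf w\sim\mathcal N(0,\mathbf I/n_0)$. In the NTK limit, the coordinates of the initial function $f_0$ are independent centered Gaussian processes whose covariance is the first term of (2). This covariance is smooth, so we take a smooth version of $f_0$. Evaluating and differentiating the covariance gives

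$$
\mathbb E\|f_0(\mathbf x)\|^2\le n_0\sup\sigma^2,\qquad
\mathbb E\|\mathbf J_0(\mathbf x)\|_F^2=n_0\,\mathbb E\big[\dot\sigma(\mathbf w\cdot\mathbf x)^2\|\mathbf w\|^2\big]. \tag{3}
$$

Let $\mathbf K_{ij}=\Theta(\mathbf x_i,\mathbf x_j)$ and $(\mathbf k_{\mathbf x})_i=\Theta(\mathbf x_i,\mathbf x)$. Kernel gradient flow on the squared reconstruction loss ends at

$$
f_\infty(\mathbf x)=f_0(\mathbf x)+\big(\mathbf X-f_0(\mathbf X)\big)\mathbf K^{+}\mathbf k_{\mathbf x} \tag{4}
$$

(Jacot et al., 2018). Here $\mathbf K^+$ is the pseudoinverse, which equals $\mathbf K^{-1}$ whenever the inverse exists. As in JP, the trained autoencoder in the NTK limit means the function (4). We write $\mathbf J_\infty$ for its Jacobian.

### 3.3 Iterative Maps and Attractors

A fixed point $\mathbf x^*$ of $f$ is an *attractor* if the iterates of every sufficiently close point converge to it. A Jacobian of norm less than $1$ at $\mathbf x^*$ suffices. Indeed, differentiability then gives some $\lambda<1$ such that $\|f(\mathbf x)-\mathbf x^*\|\le\lambda\|\mathbf x-\mathbf x^*\|$ on a ball around $\mathbf x^*$.

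## 4. Theoretical Results

We first treat networks of any depth at initialization, and then trained 2-layer networks.

### 4.1 The Jacobian at Initialization: One Gaussian Test Vector

We begin with JP's variance parameter. For a positive semidefinite $2\times2$ matrix $S$, let

$$
\Phi(S)=\mathbb E[\mathbf p\mathbf p^T],\qquad
\mathbf p=\big(\sigma(a),\ \dot\sigma(a)b\big)^T,\qquad (a,b)\sim\mathcal N(0,S).
$$

Let $S_0$ be the Gram matrix of $(\mathbf x,\mathbf z)$ divided by $n_0$. Writing $\Phi^\ell$ for the $\ell$-th iterate, set

$$
q(\mathbf x,\mathbf z)=\big[\Phi^{L-1}(S_0)\big]_{22},\qquad
\tau=\max_i\sup_{\|\mathbf z\|=1}q(\mathbf x_i,\mathbf z).
$$

In JP's notation, $q(\mathbf x,\mathbf z)=\mathbb E[(\hat z^{(L-1)})^2\mid\mathbf z,\mathbf x]$, so $\tau$ is exactly their parameter. Each factor of (1) is handled by one proposition.

**Proposition 1.** *Fix $\mathbf x$. As $\min(n_1,\dots,n_{L-1})\to\infty$, we have $\|\mathbf B(\mathbf x)\|^2\to\sup_{\|\mathbf z\|=1}q(\mathbf x,\mathbf z)$ in probability.*

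*Proof.* See Appendix A.1.

**Proposition 2.** *Let $\mathbf B\in\mathbb R^{m\times d}$ be fixed, and let $\mathbf W\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. Then*

$$
\Pr\big(\|\mathbf W\mathbf B\|>2e\sqrt d\,\|\mathbf B\|\big)\le e^{-d}.
$$

*Proof.* See Appendix A.2.

**Theorem 1.** *Fix any depth, any Lipschitz activation and any inputs $\mathbf x_1,\dots,\mathbf x_n$. For every $t>2e\sqrt{n_0\tau}$,*

$$
\limsup\ \Pr\Big(\max_i\|\mathbf J_0(\mathbf x_i)\|>t\Big)\le ne^{-n_0}
$$

*as the hidden widths tend to infinity, jointly or sequentially. Hence, under any infinite-width limit in law, with probability at least $1-ne^{-n_0}$,*

$$
\|\mathbf J_0(\mathbf x_i)\|\le2e\sqrt{n_0\tau}\qquad\text{for all }i.
$$

*Proof.* Condition on $\mathbf B(\mathbf x_i)$ in (1). Proposition 2 gives

$$
\Pr\big(\|\mathbf J_0(\mathbf x_i)\|>t\big)\le e^{-n_0}+\Pr\big(2e\sqrt{n_0}\,\|\mathbf B(\mathbf x_i)\|>t\big).
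$$

The last term tends to zero by Proposition 1. Summing over $i$ proves the first claim. The condition $\max_i\|\mathbf J_0(\mathbf x_i)\|>t$ defines an open set, so the bound passes to limits in law. Now let $t\downarrow2e\sqrt{n_0\tau}$. ∎

For the sigmoid, $|\dot\sigma|\le1/4$ gives $\Phi(S)_{22}\le S_{22}/16$, so $n_0\tau\le16^{-(L-1)}$. The bound is then at most $2e/4^{L-1}$, which is the decay with depth found by JP.

### 4.2 Training a 2-Layer Network: Attractors at Large Input Norm

We now hold the input directions fixed and let their common norm $r$ grow. One lemma contains everything we need about the kernel. We write $\nabla\Theta$ for the gradient in the second argument.

**Lemma 1.** *Let $\sigma$ be sigmoidal, and put $\kappa=(2\pi n_0)^{-1/2}\int_{\mathbb R}\dot\sigma^2>0$. Let $\mathbf u,\mathbf v$ be unit vectors with $\mathbf v\neq-\mathbf u$. As $r\to\infty$,*

$$
\Big(\frac{\Theta(r\mathbf u,r\mathbf v)}r,\ \nabla\Theta(r\mathbf u,r\mathbf v)\Big)\longrightarrow
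\begin{cases}
\big(\kappa,\ \tfrac\kappa2\mathbf u\big)&\text{if }\mathbf v=\mathbf u,\\[2pt]
(0,\ \mathbf 0)&\text{otherwise.}
\end{cases}
$$

*Proof.* The first term of (2) is bounded. Its gradient, $\mathbb E[\sigma(r\mathbf w\cdot\mathbf u)\dot\sigma(r\mathbf w\cdot\mathbf v)\mathbf w]$, tends to zero by dominated convergence. So this term contributes to neither limit.

Put $\mathbf h=r\mathbf w$. The second term of (2) contributes $\frac r{n_0}\mathbb E\,H(\mathbf h)$ to the pair, where

$$
H(\mathbf h)=\dot\sigma(\mathbf h\cdot\mathbf u)\,
\Big((\mathbf u\cdot\mathbf v)\,\dot\sigma(\mathbf h\cdot\mathbf v),\ \
\dot\sigma(\mathbf h\cdot\mathbf v)\,\mathbf u+(\mathbf u\cdot\mathbf v)\,\ddot\sigma(\mathbf h\cdot\mathbf v)\,\mathbf h\Big).
$$

Let $V=\operatorname{span}(\mathbf u,\mathbf v)$ and $k=\dim V$. The component of $\mathbf h$ orthogonal to $V$ enters $H$ linearly. It is centered and independent of the component in $V$, so it averages to zero. Writing out the Gaussian density on $V$ gives

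$$
\frac r{n_0}\mathbb E\,H(\mathbf h)=\frac{r^{1-k}}{n_0}\Big(\frac{n_0}{2\pi}\Big)^{k/2}\int_VH(\mathbf h)\,e^{-n_0\|\mathbf h\|^2/(2r^2)}\,d\mathbf h. \tag{5}
$$

Since $|\mathbf h\cdot\mathbf u|+|\mathbf h\cdot\mathbf v|$ is a norm on $V$, the function $H$ decays exponentially there. The integral therefore tends to the finite value $\int_VH$.

If $\mathbf v\ne\mathbf u$, then $k=2$ and (5) tends to zero. If $\mathbf v=\mathbf u$, then $k=1$ and (5) tends to

$$
\frac1{\sqrt{2\pi n_0}}\Big(\int\dot\sigma^2\,dt,\ \ \mathbf u\int\big(\dot\sigma^2+t\,\dot\sigma\ddot\sigma\big)\,dt\Big).
$$

Integration by parts gives $\int t\,\dot\sigma\ddot\sigma\,dt=-\frac12\int\dot\sigma^2\,dt$, so this pair is $(\kappa,\frac\kappa2\mathbf u)$. ∎

**Theorem 2.** *Consider a 2-layer autoencoder with sigmoidal activation in the NTK limit. Fix distinct unit vectors $\mathbf u_1,\dots,\mathbf u_n$ and train on $\mathbf x_i=r\mathbf u_i$. For all sufficiently large $r$, almost surely $f_\infty(\mathbf x_i)=\mathbf x_i$ for every $i$. As $r\to\infty$,*

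$$
\mathbf J_\infty(\mathbf x_i)\longrightarrow\tfrac12\mathbf u_i\mathbf u_i^T\qquad\text{in probability.}
$$

*In particular, the Jacobian norms tend to $1/2$, and with probability tending to one every training example is an attractor.*

*Proof.* Suppose that no two inputs are opposite. Appendix B reduces the general case to this one. Let $\mathbf U=\mathbf X/r$, and let $\mathbf e_i$ be the $i$-th coordinate vector of $\mathbb R^n$. Lemma 1 says that

$$
\frac{\mathbf K}r\to\kappa\mathbf I,\qquad
\frac{\partial\mathbf k_{\mathbf x}}{\partial\mathbf x}\Big|_{\mathbf x_i}\to\frac\kappa2\,\mathbf e_i\mathbf u_i^T.
$$

Thus $\mathbf K$ is invertible for large $r$, and then (4) fixes every $\mathbf x_i$. By (3) and dominated convergence, $f_0(\mathbf X)/r$ and $\mathbf J_0(\mathbf x_i)$ tend to zero in mean square. Differentiating (4) gives, in probability,

$$
\mathbf J_\infty(\mathbf x_i)=\mathbf J_0(\mathbf x_i)+\Big(\mathbf U-\frac{f_0(\mathbf X)}r\Big)\Big(\frac{\mathbf K}r\Big)^{-1}\frac{\partial\mathbf k_{\mathbf x}}{\partial\mathbf x}\Big|_{\mathbf x_i}
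\longrightarrow\ \frac12\mathbf U\mathbf e_i\mathbf u_i^T=\frac12\mathbf u_i\mathbf u_i^T.
$$

The claim about attractors follows from Section 3.3. ∎

**Remark.** For JP's approximation $\sigma(t)=\frac12\operatorname{erf}(t/2)+\frac12$, we get $\kappa=1/(4\pi\sqrt{n_0})$. Lemma 1 then reproduces their diagonal entry $r/(4\pi\sqrt{n_0})$ and gradient norm $1/(8\pi\sqrt{n_0})$. For the true sigmoid, $\kappa=1/(6\sqrt{2\pi n_0})$. The two constants differ, but $\kappa$ cancels from the Jacobian, which explains why the approximation predicts the correct limit.

## 5. Conclusion

The bound at initialization follows from the law of large numbers and an average over one Gaussian vector. Attractor formation follows from rescaling the integral that defines the NTK, which also shows that JP's upper bound $1/2$ is the exact limit. Like JP's result, Theorem 2 takes the width to infinity before the input norm. It does not say how wide a finite network must be for a given norm.

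## Appendix A. Proofs for Section 4.1

### A.1 Proof of Proposition 1

Fix $\mathbf z$, and let $S_\ell$ be the Gram matrix of $(\alpha^{(\ell)},\mathbf z^{(\ell)})$ divided by $n_\ell$. We show by induction that $S_\ell\to\Phi^\ell(S_0)$ in probability for $\ell\le L-1$.

Given the preceding layers, $S_{\ell+1}$ is an average of $n_{\ell+1}$ independent copies of $\mathbf p\mathbf p^T$, with $(a,b)\sim\mathcal N(0,S_\ell)$. Its conditional mean is $\Phi(S_\ell)$. Since $\sigma$ is Lipschitz, its entries have conditional variance at most $C_\sigma(1+\operatorname{tr}S_\ell)^2/n_{\ell+1}$. By the induction hypothesis $S_\ell$ is bounded in probability, so Chebyshev's inequality gives $S_{\ell+1}-\Phi(S_\ell)\to0$ in probability.

It remains to pass to the limit in $\Phi(S_\ell)$. There is nothing to do for $\ell=0$, because $S_0$ is fixed. The map $\Phi$ is continuous wherever $S_{11}>0$. To see this, integrate out $b$, whose conditional mean is $aS_{12}/S_{11}$ and whose conditional variance is $S_{22}-S_{12}^2/S_{11}$. What remains is a combination, with continuous coefficients, of integrals of fixed polynomially bounded functions against the $\mathcal N(0,S_{11})$ density.

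For $\ell\ge1$, the entry $[\Phi^\ell(S_0)]_{11}$ is positive except in two cases: $\sigma\equiv0$, or $\mathbf x=\mathbf 0$ with $\sigma(0)=0$. In both, all hidden activations vanish and $\Phi(S_\ell)=\dot\sigma(0)^2S_\ell$, so we can again pass to the limit. This completes the induction.

In particular, $\|\mathbf B(\mathbf x)\mathbf z\|^2=[S_{L-1}]_{22}\to q(\mathbf x,\mathbf z)$ for every $\mathbf z$. By polarization, the $n_0\times n_0$ matrix $\mathbf B(\mathbf x)^T\mathbf B(\mathbf x)$ converges in probability to the matrix of the quadratic form $q(\mathbf x,\cdot)$. Taking norms proves the claim. ∎

### A.2 Proof of Proposition 2

Let $\mathbf g\in\mathbb R^d$ be a standard Gaussian vector independent of $\mathbf W$. Its moments satisfy

$$
\mathbb E\,g_1^{2d}=(2d-1)!!\ge d!\ge(d/e)^d,\qquad
\mathbb E\|\mathbf g\|^{2d}=d(d+2)\cdots(3d-2)\le(2d)^d,
$$

where the last step is the AM–GM inequality.

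We look at $\mathbf W\mathbf B\mathbf g$ in two ways. Given $\mathbf W$, its norm is at least $\|\mathbf W\mathbf B\|\,|\mathbf v\cdot\mathbf g|$, where $\mathbf v$ is a top unit right singular vector of $\mathbf W\mathbf B$. Given $\mathbf g$, it is distributed as $\|\mathbf B\mathbf g\|$ times a standard Gaussian vector in $\mathbb R^d$. Therefore

$$
(d/e)^d\,\mathbb E\|\mathbf W\mathbf B\|^{2d}
\le\mathbb E\|\mathbf W\mathbf B\mathbf g\|^{2d}
=\mathbb E\|\mathbf B\mathbf g\|^{2d}\;\mathbb E\|\mathbf g\|^{2d}
\le(2d)^{2d}\|\mathbf B\|^{2d}.
$$

This rearranges to $\mathbb E\|\mathbf W\mathbf B\|^{2d}\le e^{-d}\big(2e\sqrt d\,\|\mathbf B\|\big)^{2d}$. Markov's inequality finishes the proof, the case $\mathbf B=0$ being trivial. ∎

## Appendix B. Proofs for Section 4.2: Opposite Inputs

Suppose that the data contain at least one opposite pair, say $\pm\mathbf x_1$. We show that training then gives the same function as training with a centered activation on fewer examples.

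Put $\beta=\sigma(0)$. The activation $\bar\sigma=\sigma-\beta$ is sigmoidal and odd, so $\mathbb E\,\bar\sigma(\mathbf w\cdot\mathbf x)=0$. By (2), its NTK is $\bar\Theta=\Theta-\beta^2$, which is odd in each argument. Comparing covariances shows that its initial process can be taken to be $\bar f_0=f_0-f_0(\mathbf 0)$, which is almost surely odd.

Delete one member of each opposite pair. Let $\bar f$ be the function (4) built from $\bar\Theta$, $\bar f_0$ and the remaining examples. The case of Theorem 2 already proved applies to $\bar f$. Since $\bar f$ is odd, for large $r$ it also fixes the deleted examples, and it has the same Jacobian at $\mathbf x$ and $-\mathbf x$. Thus $\bar f$ satisfies the conclusion of Theorem 2 on the whole data set. It remains to show that $\bar f=f_\infty$.

First, $\bar f(\mathbf x)=f_0(\mathbf x)+\mathbf A\mathbf k_{\mathbf x}$ for some matrix $\mathbf A$. If $\beta=0$, this holds because $f_0(\mathbf 0)=\mathbf 0$ and $\bar\Theta=\Theta$. If $\beta\ne0$, it holds because the identity

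$$
\Theta(\mathbf x_1,\cdot)+\Theta(-\mathbf x_1,\cdot)=2\beta^2
$$

puts the constants in the span of the functions $\Theta(\mathbf x_i,\cdot)$. As $\bar f$ fixes every example, $\mathbf A\mathbf K=\mathbf X-f_0(\mathbf X)$.

Second, $\mathbf k_{\mathbf x}$ lies in the range of $\mathbf K$. Indeed, $\Theta$ is a positive semidefinite kernel, so $(\mathbf c^T\mathbf k_{\mathbf x})^2\le(\mathbf c^T\mathbf K\mathbf c)\,\Theta(\mathbf x,\mathbf x)$ for every $\mathbf c\in\mathbb R^n$. Substituting both facts into (4) gives

$$
f_\infty(\mathbf x)=f_0(\mathbf x)+\mathbf A\mathbf K\mathbf K^+\mathbf k_{\mathbf x}=f_0(\mathbf x)+\mathbf A\mathbf k_{\mathbf x}=\bar f(\mathbf x).
$$

This completes the proof of Theorem 2. ∎
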